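# An exponential lower bound for an interior penalty Newton method for a finite-dimensional linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Zhang approximate a Linear Complementarity Problem (LCP) defined by two M-matrices $A$ and $C$ by an interior penalty equation with a parameter $\mu$. They solve this equation by a Newton method in which the slacks are clipped from below at a level $\delta$. We show that this algorithm can need exponentially many iterations. For each $n=6m+9$ with $m\ge2$ we construct one LCP, with data of polynomial length and $\|C-I\|_\infty\le 2^{-n}$, that satisfies all their assumptions, including the positive-definiteness of $C^\top A$. Let the algorithm start from the clipped zero vector and run in exact arithmetic with any $\mu\in[2^{-2^n},1]$. For every $\delta\le\mu$ it needs $\Omega\big(2^{n/6}(n+\log(\mu/\delta))\big)$ iterations to bring the relative error below $1/2$. For $\delta>\mu$ it does not converge to the solution of the penalty equation. By contrast, policy iteration started from zero solves the same LCP in two iterations.

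**Keywords** Linear complementarity problem · interior penalty method · Newton's method · M-matrix · HJB equation · iteration complexity

## 1 Introduction

Optimal stopping and control problems in financial engineering, such as the valuation of American options, lead to complementarity conditions between two linear differential operators. After a monotone discretization and a shift of the unknown, one obtains the following problem.

**Problem 1** Given $A,C\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, find $x\in\mathbb R^n$ with
$$Ax\le b,\qquad Cx\le0,\qquad (Ax-b)^\top Cx=0 .$$

Wang and Zhang [13] study this problem under the assumptions below. They use the last one only for uniqueness and a rate of convergence.

**A1.** $A$ is positive definite, though not necessarily symmetric.

**A2.** $A$ and $C$ are irreducibly diagonally dominant, with positive diagonal and non-positive off-diagonal entries. As in the experiments of [13], $C=I$ is also allowed.

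**A3.** Problem 1 has a solution $x^*$.

**A4.** $C^\top A$ is positive definite.

They approximate $x^*$ by the solution $x_\mu$ of the interior penalty equation
$$Ax_\mu-\mu./(Cx_\mu)=b,\qquad Cx_\mu<0, \tag{1}$$
where $./$ is componentwise division, and prove that the error is $O(\sqrt\mu)$. To compute $x_\mu$ they propose *Algorithm Newton*:
$$\begin{aligned}
[A+\mu D(Cx^k)C]\,p^k&=-\big(Ax^k-\mu./(Cx^k)-b\big),\\
x^{k+1}&=C^{-1}\min\{C(x^k+p^k),-\delta\mathbf 1\}.
\end{aligned}\tag{2}$$
Here $D(s)=\operatorname{diag}(s_p^{-2})$, $\mathbf 1=(1,\dots,1)^\top$, and $\delta>0$ is small. In their three tests the algorithm takes between 5 and 35 iterations on average and appears robust with respect to $\mu$, but no iteration bound is proved. Under A4, Problem 1 is a monotone LCP, and path-following methods solve it in polynomial time [7]. It is therefore natural to ask whether the theory in [13] can be completed by a polynomial bound for (2).

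The closest earlier results concern Howard's policy iteration, which is Newton's method for the unpenalized equation $\max\{Ax-b,Cx\}=0$ [11]. It needs $O(n)$ iterations when $C=I$ [1,12]. Building on a construction of Friedmann [4], Fearnley [3] and Hollanders, Delvenne and Jungers [5] showed that it is exponential on general Markov decision processes. Zhong and Ye [14] recently proved this for deterministic processes with two actions per state. For smooth monotone systems, Esparza, Kiefer and Luttenberger [2] showed that Newton's method can need exponentially many iterations per digit when the Jacobian is singular at the solution. Kaul and Végh [6] obtained an exponential lower bound for path-following methods on Markov decision processes, using data with exponentially many digits. None of these results concerns (2), and we know of no superpolynomial lower bound for it.

In this work we show that no polynomial bound for (2) holds under A1–A4. Our examples have data of polynomial length, and $C$ is within $2^{-n}$ of the identity. A single example defeats every $\mu\in[2^{-2^n},1]$ together with every $\delta$ for which the algorithm converges to $x_\mu$. The slow convergence is not inherited from policy iteration, which solves the examples in two iterations.

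The examples make the iterates count in binary. We borrow from [3,4] the use of a counter in which lower bits keep interrupting the setting of higher ones. Here the delays and interruptions are produced by the barrier and the clipping step, and they are controlled uniformly in both parameters.

Throughout, arithmetic is exact and $\|\cdot\|$ is the Euclidean norm. The experiments on stationary problems in [13] use the initial guess zero, which the clipping step turns into
$$x^0=-\delta C^{-1}\mathbf 1. \tag{3}$$
Our iteration bounds refer to this starting point. Since they concern the error itself, the stopping test plays no role.

In Section 2 we determine when (2) converges and, for comparison, bound the number of iterations when $C=I$. Section 3 contains the examples, and Section 4 proves the lower bound.

## 2 Convergence

Put $M=AC^{-1}$, $s=-Cx$ and $w=b-Ax=Ms+b$. Then (1) reads $Ms_\mu+b=\mu./s_\mu$ with $s_\mu>0$. Under A4 the matrix $M$ is positive definite, and for such a matrix this equation has exactly one positive solution for every $b$ and every $\mu>0$ [7].

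Let $t(a,y)=\mu(2/a-y/a^2)$, applied componentwise. With $\hat s^{k+1}=-C(x^k+p^k)$, iteration (2) becomes
$$M\hat s^{k+1}+b=t(s^k,\hat s^{k+1}),\qquad s^{k+1}=\max\{\hat s^{k+1},\delta\mathbf 1\}. \tag{4}$$
The two theorems of this section adapt standard arguments for monotone Newton iterations [9,11] and logarithmic barriers [8].

**Theorem 1** *Assume A2 and A4, and let $Cx^0<0$. Then $x^k\to x_\mu$ if and only if $\delta\le\min_p s_{\mu,p}$.*

*Proof* The condition is necessary because $s^k\ge\delta\mathbf 1$ for $k\ge1$. Suppose that it holds. Discarding one iterate, we may assume $s^0\ge\delta\mathbf 1$.

By A2, $K(s)=A+\mu D(s)C$ is a non-singular M-matrix, so $K(s)^{-1}\ge0$. Since $\partial_at(a,y)=2\mu(y-a)/a^3$, the maximum of $t(a,y)$ over $a\ge\delta$ is attained at $a=\max\{y,\delta\}$. For $v^k=C^{-1}\hat s^k$ and $v_\mu=C^{-1}s_\mu$, (4) therefore gives
$$K(s^{k+1})(v^{k+2}-v^{k+1})=t(s^{k+1},\hat s^{k+1})-t(s^k,\hat s^{k+1})\ge0, \tag{5}$$
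$$K(s^k)(v_\mu-v^{k+1})=\mu./s_\mu-t(s^k,s_\mu)\ge0 .$$
Thus $v^k$ increases to a limit $v\le v_\mu$, and
$$Av+b=t(\max\{Cv,\delta\mathbf 1\},Cv)\ge t(s_\mu,Cv).$$
This inequality says that $K(s_\mu)(v-v_\mu)\ge0$. Hence $v=v_\mu$ and $s^k\to s_\mu$. ∎

**Theorem 2** *Assume A1, A2, $C=I$, (3) and $\delta\le\min_ps_{\mu,p}$, and let $0<\epsilon<1$. Then $\|x^k-x_\mu\|_\infty\le\epsilon\|x_\mu\|_\infty$ for all*
$$k\ge2n\log_2(\|x_\mu\|_\infty/\delta)+\lceil\log_2\log_2(2/\epsilon)\rceil .$$

*Proof* Now $v^k=\hat s^k$, so $s^k$ increases from $\delta\mathbf 1$ to $s_\mu$. Let $\xi^k=(s^{k+1}-s^k)./s^k\ge0$. If $\|\xi^k\|\ge1/2$, the product $\prod_ps_p^k$ grows by a factor of at least $3/2$. Hence $\|\xi^{k_0}\|<1/2$ for some $k_0\le2n\log_2(\|x_\mu\|_\infty/\delta)$.

The $p$th component of (5) equals $\mu(\xi_p^k)^2/s_p^{k+1}$. This is a direct calculation if $\hat s_p^{k+1}\ge\delta$, and otherwise both quantities vanish. Multiplying (5) by $(\hat s^{k+2}-\hat s^{k+1})^\top$ and using A1 and the Cauchy–Schwarz inequality, we get
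$$\|\xi^{k+1}\|\le\|(\hat s^{k+2}-\hat s^{k+1})./s^{k+1}\|\le\|\xi^k\|^2 .$$
Therefore $\ln(s_{\mu,p}/s_p^{k_0+j})\le\sum_{i\ge j}2^{-2^i}\le2\cdot2^{-2^j}$, which gives the result. ∎

## 3 The examples

Let $m\ge2$ and $n=6m+9$, and let $\ell\ge n$ be an integer. The statements in the abstract and the introduction correspond to $\ell=n$. Define
$$B=2^\ell,\qquad \Gamma=B^{12},\qquad \Psi=\Gamma^{2m+1},\qquad N=\Psi^4,\qquad S=N^{100}.$$
We first specify an affine map $y\mapsto\omega=Ry+c$, which will be the map $s\mapsto w$ in scaled variables. We call an index a *node* and use the same symbol for a node and its component of $y$.

A *counter* consists of $3m+4$ nodes: the pairs $g_i^+,g_i^-$ for $1\le i\le m+1$, called *gates*, and the nodes $h_1,\dots,h_m,f_1,f_2$. For $1\le i\le m$ put
$$z_i=g_i^+-g_{m+1}^+,\qquad \pi_i=1-z_i-h_i,\qquad d_i=1-2\sum_{l=i+1}^m\pi_l .$$
Also put $d_{m+1}=1$, $\pi=\sum_{i=1}^m\pi_i$ and $\sigma=1-2f_1+f_2$. The components of $\omega$ are
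$$\begin{aligned}
\omega(g_i^\pm)&=g_i^\pm-d_i\pm\big(B\sigma+N(g_i^+-g_i^-)\big),\\
\omega(h_i)&=h_i-1+2z_i,\\
\omega(f_1)&=f_1-1+2\pi,\qquad \omega(f_2)=f_2-1+6\pi .
\end{aligned}\tag{6}$$
They all vanish at $y=\mathbf 1$. Each node $p$ has a level $\lambda_p$ and a weight $W_p$, where the weights depend on a parameter $\chi$:

| $p$ | $g_{m+1}^\pm$ | $g_i^\pm$, $i\le m$ | $h_i$ | $f_1,f_2$ |
|---|---|---|---|---|
| $\lambda_p$ | $0$ | $2(m-i)+1$ | $2(m-i)+2$ | $2m+1$ |
| $W_p$ | $\chi16^{-m-1}B^{-8}$ | $\chi16^{-i}B^{-8}$ | $\chi$ | $\chi B^{-4}$ |

The whole system consists of two uncoupled counters, with $\chi=1$ and $\chi=3/4$, and one further node $o$ with $\omega_o=y_o+1$, $\lambda_o=0$ and $W_o=1$. This defines $R$ and $c$. Note that $B^{-9}\le W_p\le1$ for all $p$. Set
$$W=\operatorname{diag}(W_p),\quad G=\operatorname{diag}(\Gamma^{\lambda_p}),\quad \Sigma=SWG^{-2},\quad M=WR\Sigma^{-1},\quad b=Wc .$$
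Then $s=\Sigma y$ corresponds to $w=W\omega$. Moreover $\|b\|_\infty=1$, and the diagonal entries of $\Sigma$ satisfy $\Sigma_p\ge S/N$.

The intended behaviour is as follows. Gate $i\le m$ stores a bit, which is set when both of its nodes have left the boundary. A clipped node needs more than $\log_2(\mu/\delta)$ iterations to leave, and the weights let the lowest unset bit $j$ leave first. The node $h_j$ then overshoots. This clears the lower bits and makes $\sigma$ negative in one iteration and positive in the next. As a result, both nodes of every other waiting gate are clipped and must start again.

We now write $M$ as $AC^{-1}$ with two M-matrices, that is, we exhibit it as a hidden Z-matrix [10].

**Theorem 3** *There are matrices $A$ and $C$ with $AC^{-1}=M$ and the following properties.*

1. *A1–A4 hold, and $\|C-I\|_\infty\le2^{-\ell}$.*
2. *The entries of $A$, $C$ and $b$ are dyadic rationals with $O(m\ell)$ bits.*
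3. *Policy iteration started from $x=0$ finds $x^*$ after solving two linear systems.*

*Proof* By (6), $R=I+T+F_0+NH$, where:

- $H$ has a block $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ for each gate and is zero elsewhere;
- $F_0$ is the linear part of the terms $\pm B\sigma$, so $HF_0=2F_0$;
- $T_{pq}\ne0$ only if $\lambda_q<\lambda_p$, and $\|T\|_\infty\le18m$.

The matrix $H$ commutes with $W$ and $G$. Hence $M=S^{-1}G\hat MG$ with
$$\hat M=G^{-1}WRW^{-1}G=I+E+F+NH,$$
where $E$ and $F$ are the conjugates of $T$ and $F_0$. They satisfy
$$\|E\|_\infty\le18mB^9/\Gamma\le B^{-2}/8,\qquad \|F\|_\infty\le3B^{-3}\Psi,\qquad HF=2F .$$
In particular, $\|E\|\le1/4$ and $\|F\|\le\Psi$. Since $H^2=2H$, every $u\in\mathbb R^n$ satisfies
$$|u^\top Fu|=\tfrac12|(Hu)^\top Fu|\le Nu^\top Hu+\frac{\Psi^2}{8N}\|u\|^2 .$$
Thus $u^\top\hat Mu\ge\|u\|^2/2$, and so
$$u^\top Mu\ge\|u\|^2/(2S). \tag{7}$$

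Define $Z_{pq}=B^{-2}\min\{1,\Gamma^{\lambda_p-\lambda_q}\}$. Then $HZ=0$ and $G^{-1}ZG=Z^\top$. Put
$$\hat C=\Big(I-\frac F{2N}\Big)(I-Z),\qquad C=G^{-1}\hat CG,\qquad A=MC=S^{-1}G\hat M\hat CG .$$
Using $HF=2F$ and $HZ=0$, we find $\hat C=I-Z_C$ and $\hat M\hat C=I+NH-Z_A$, where
$$Z_C=Z+\frac{F(I-Z)}{2N},\qquad Z_A=Z-E+EZ+\frac{(I+E+F)F(I-Z)}{2N}.$$
Wherever $E_{pq}\neq0$ we have $Z_{pq}=B^{-2}$, and $Z_{pq}$ is non-decreasing in $\lambda_p$. Hence $|E|\le Z/8$ and $|EZ|\le Z/8$ entrywise. The entries of the two fractions have modulus at most $\Psi^2/N\le B^{-2}\Psi^{-1}/4\le Z_{pq}/4$. Therefore
$$Z/2\le Z_A\le2Z,\qquad Z/2\le Z_C\le 2Z .$$
The matrices $G^{-1}Z_AG$ and $G^{-1}Z_CG$ thus have positive entries and row sums at most $2nB^{-2}\le1/B$. Now
$$C=I-G^{-1}Z_CG,\qquad A=S^{-1}G^2\big(I+NH-G^{-1}Z_AG\big),\qquad H\mathbf 1=0 .$$
So both matrices have negative off-diagonal entries and positive row sums. This proves A2 and the bound on $C-I$. Since $\|Z_A\|\le1/B$, inequality (7) also holds with $A$ in place of $M$, which gives A1. A4 follows from $C^\top A=C^\top MC$. For A3, take $y=\mathbf 1$ on both counters and $y_o=0$. Part 2 follows from the formulas.

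An iteration of policy iteration imposes $w_p=0$ where currently $w_p<s_p$, and $s_p=0$ elsewhere. At $y=0$ the component $\omega_p$ is negative at the nodes $h_i$ and $g_i^-$ and positive at all others. The first iterate therefore has
$$g_i^+=f_1=f_2=y_o=0,\qquad h_i=1,\qquad g_i^-=\frac{B+1}{N+1}.$$
At this point $\omega(g_i^+)=g_i^--2<0$, $\omega(f_1)=\omega(f_2)=-1$ and $\omega_o=1$. The second iterate thus has $\omega=0$ on both counters and $y_o=0$, so it is the solution. ∎

## 4 Newton's method for the examples

Fix $2^{-2^\ell}\le\mu\le1$ and $0<\delta\le\mu$, and put $L=\frac12\ln(S/\mu)$. Since $50\ln N\le555\ell^2\le B/2$ for $\ell\ge21$, we have
$$50\ln N\le L\le B . \tag{8}$$
For at least one $\chi\in\{1,3/4\}$,
$$2^k\chi\delta/\mu\notin(7L/8,\,9L/8)\quad\text{for all }k\in\mathbb Z . \tag{9}$$
Otherwise $4/3$ times a power of $2$ would lie in $(7/9,9/7)$, which is impossible. This is the reason for using two counters. As $M$ is block diagonal, (4) acts on each counter separately, and we consider only one that satisfies (9).

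At *step* $k$ we write $r_p=W_ps_p^k/\mu$, $y=\Sigma^{-1}\hat s^{k+1}$ and $\omega=Ry+c$. We denote the value of $r_p$ at the next step by $r_p^+$. With $\rho_p=W_p\delta/\mu$ and $\kappa_p=\mu/(W_p\Sigma_p)$, (4) becomes
$$y_p=\kappa_pr_p(2-r_p\omega_p),\qquad r_p^+=\max\{r_p(2-r_p\omega_p),\rho_p\}. \tag{10}$$
Initially $r_p=\rho_p$. The definitions give
$$\mathrm e^{-2L}\le\kappa_p\le N\mathrm e^{-2L}\le1 .\tag{11}$$
We write $\rho_h$, $\rho_f$ and $\rho_i$ for the values of $\rho_p$ at the $h$-nodes, the $f$-nodes and gate $i$. Thus
$$\rho_h\le1,\qquad \rho_f=B^{-4}\rho_h,\qquad \rho_i=16^{-i}B^{-4}\rho_f .$$

A node is *off* if $r_p\le\mathrm e^{0.9L}$ and *on* if $r_p\ge\mathrm e^{1.1L}$. It may be neither. It is *clipped* if $y_p\le0$, or equivalently $r_p\omega_p\ge2$, in which case $r_p^+=\rho_p$.

We begin with the scalar recurrence in (10).

**Lemma 1** *Let $r_0\ge\rho>0$, $r_{j+1}=\max\{r_j(2-r_j\omega_j),\rho\}$ and $a>0$.*

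*(a) If $\omega_j\le-a$ for all $j<k$, then $\ln(1+ar_k)\ge2^k\ln(1+ar_0)$. If $\omega_j\ge-a$ for all $j<k$, the reverse inequality holds.*

*(b) If $|\omega_j|\le a$ for all $j<k$ and $2^kar_0\le10^{-3}$, then $|r_k-2^kr_0|\le10^{-3}\,2^kr_0$.*

*Proof* Part (a) follows from $1+a(2r+ar^2)=(1+ar)^2$ and $2r_j+ar_j^2\ge\rho$.

For (b), let $u=2^kar_0$. By (a), $ar_j\le\mathrm e^u-1\le u+u^2<1$ for $j\le k$. Also $0\le1-ar_{j+1}\le(1-ar_j)^2$ for $j<k$, so $ar_k\ge1-\mathrm e^{-u}\ge u-u^2$. ∎

The next lemma describes a single step. Put $\eta=B^2/N$.

**Lemma 2** *The following statements hold at every step.*

*(a) The numbers $y_p,z_i,\pi,d_i,\sigma$ have modulus at most $B/16$.*

*(b) If $p$ is off, then $|y_p|\le N^{-2}$. If $p$ is on, then $|\omega_p|\le N^{-2}$. If $y_p\ge1/(2N)$, then $p$ is on at the next step.*

*(c) If both nodes of gate $i$ are off, then $|\omega(g_i^\pm)+d_i\mp B\sigma|\le\eta$. If both are on, then $|g_i^\pm-d_i|\le\eta$. If one node $p$ is on and the other node $q$ is off, then*
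$$|y_p|\le\eta,\qquad|\omega_q+2d_i|\le\eta,\qquad (N+1)y_p\ge d_i-B|\sigma|-\eta .$$

*(d) $|\omega_p|\le B^2$ at the $h$- and $f$-nodes, and in every gate with both nodes off.*

*Proof* (a) By (10) and (11), $y_p\omega_p\le\kappa_p\le1$. At an $h$- or $f$-node we use the consequence $|y_p|\le|y_p-\omega_p|+1$. For gate $i$, adding the two inequalities gives
$$(g_i^+)^2+(g_i^-)^2-d_i(g_i^++g_i^-)\le2+\frac{B^2\sigma^2}{4N}.$$
Hence $|g_i^\pm|\le2|d_i|+\beta$, where $\beta=2+B|\sigma|/\sqrt N$.

Let $Q_i=\beta+\sum_{l=i+1}^m|\pi_l|$. We have $|g^\pm_{m+1}|\le2\beta$, and for $1\le i\le m$ we obtain in turn
$$|d_i|\le2Q_i,\quad |g_i^\pm|\le5Q_i,\quad|z_i|\le7Q_i,\quad|h_i|\le15Q_i,\quad|\pi_i|\le23Q_i .$$
So $Q_i\le24^{m-i}\beta$. Furthermore $|f_1|\le2Q_0$, $|f_2|\le6Q_0$ and $|\sigma|\le11Q_0$. It follows that
$$\beta\le2+11\cdot24^mB\beta/\sqrt N\le2+\beta/3,$$
and thus $\beta\le3$. All the numbers in (a) are therefore bounded by $33\cdot24^m\le B/16$.

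(b) By (a) and (6), $|\omega_p|\le N^2$. By (8), $\mathrm e^{-L/5}\le N^{-10}$. If $p$ is off, (10) and (11) give $|y_p|\le2N^3\mathrm e^{-L/5}\le N^{-2}$. If $p$ is on, then
$$|\omega_p|\le\frac2{r_p}+\frac{|y_p|}{\kappa_pr_p^2}\le2\mathrm e^{-1.1L}+B\mathrm e^{-L/5}\le N^{-2}.$$
If $y_p\ge1/(2N)$, then $r_p^+\ge\mathrm e^{2L}/(2N^2)\ge\mathrm e^{1.1L}$.

(c) The first statement follows from (6) and (b). If a node of the gate is on, its equation in (6), together with (a) and (b), gives $|g_i^+-g_i^-|\le\eta/8$. The remaining two-sided estimates then follow from (b) and the identity
$$\omega(g_i^+)+\omega(g_i^-)=g_i^++g_i^--2d_i .$$
The last estimate follows from $(N+1)y_p=\omega_p+d_i\mp B\sigma+Ny_q$ for $p=g_i^\pm$.

(d) This follows from (6), (a) and (c). ∎

We next bound the time that an $h$- or $f$-node needs to leave the boundary.

**Lemma 3** *Suppose that $|y_p-\omega_p-1|\le10^{-3}$ at $k$ consecutive steps, and let $r_0$ be the value of $r_p$ at the first of them. If $p$ is on at one of these steps, it is on at the next. If $2^k\min\{r_0,1\}\ge3L$, it is on after the $k$ steps.*

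*Proof* If $p$ is on, then $y_p\ge1/4$. Whenever $y_p\ge1/4$, the node is on at the next step by Lemma 2(b). This proves the first claim, and also the second unless $y_p<1/4$ at all $k$ steps. In that case $\omega_p\le-1/2$ throughout. By Lemma 1(a), the final value $r_k$ then satisfies
$$\ln(1+r_k/2)\ge2^k\ln(1+r_0/2)\ge0.4\cdot2^k\min\{r_0,1\}\ge1.2L,$$
so $p$ is on. ∎

Let $J\subseteq\{1,\dots,m\}$. We call the gates $i\in\{1,\dots,m+1\}\setminus J$ *waiting*. A step *represents* $J$ if the following conditions hold.

- **R1.** For $i\in J$, both nodes of gate $i$ are on, and $r(h_i)\le2$.
- **R2.** The node $h_i$ is on for every $i\in\{1,\dots,m\}\setminus J$ that exceeds some element of $J$.
- **R3.** For each node $p$ of a waiting gate $i$ there is $\theta_p\in\{\rho_i,2\rho_i\}$ with $|r_p-\theta_p|\le10^{-3}\theta_p$.
- **R4.** $r(f_1)\le3\rho_f$ and $r(f_2)\le3\rho_f$.

Step $0$ represents the empty set. The following lemma shows that the algorithm counts.

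**Lemma 4** *Suppose that a step represents $J\ne\{1,\dots,m\}$. Let $j$ be the least positive integer outside $J$, and let $J'=(J\cup\{j\})\setminus\{1,\dots,j-1\}$. Then some step at least $8\ell+\log_2(\mu/\delta)$ steps later represents $J'$. Both nodes of gate $m+1$ are off up to and including that step.*

*Proof* Number the given step $0$. We write $u\approx u'$ when $|u-u'|\le10^{-3}$.

Each relation $\approx$ below is obtained within a single step, by evaluating (6) for decreasing $i$ with the help of Lemma 2(b),(c). We first check that the errors in this evaluation stay small. Let $\varepsilon_i$ be $\eta$ plus the sum of the errors in $\pi_{i+1},\dots,\pi_m$. The errors in $d_i,g_i^\pm,z_i,h_i,\pi_i$ are at most $2,3,4,9,13$ times $\varepsilon_i$, respectively. Hence $\varepsilon_i\le14^m\eta\le B\eta$, and the error in $\sigma$ is at most $10B\eta$. All errors, including those in $B\sigma$ and in the components of $\omega$ that we use, are thus below $B^3\eta<10^{-3}$.

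Call a step *calm* if R1 and R2 hold and every waiting gate has one node off and the other off or on. At a calm step, $g_i^\pm\approx0$ in all waiting gates. Hence $z_i\approx0$ for $i\in\{1,\dots,m\}\setminus J$, and Lemma 3 applies to these nodes $h_i$. If $J\neq\emptyset$, downward induction over $\min J\le i\le m$ gives
$$d_i\approx1,\quad\pi_i\approx0,\qquad
\begin{cases}g_i^\pm\approx1,\ h_i\approx0,\ \omega(h_i)\approx1&\text{if } i\in J,\\ h_i\approx1&\text{if } i\notin J.\end{cases}\tag{12}$$
By Lemma 2(b) and the inequality $r(2-r\omega)\le1/\omega$ for $\omega>0$, conditions R1 and R2 hold again at the next step.

If all $h_i$ with $i\notin J$ are on at a calm step, then (12) holds for all $i\le m$ and $6\pi\approx0$. Lemma 3 then applies to $f_1$ and $f_2$ as well. If these two nodes are also on, we call the step *settled*. At a settled step $B\sigma\approx0$, and the $h$- and $f$-nodes that are on remain on. Moreover, $\omega_p\approx-1$ in every waiting gate with both nodes off.

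We now follow the iteration through three stages.

*Stage 1. The $h$- and $f$-nodes leave the boundary.* Let $k_1<k_2$ be the least integers with $2^{k_1}\rho_h\ge3L$ and $2^{k_2}\rho_f\ge4L$, respectively. By (8),
$$2^{k_1}B^2\cdot3\rho_f\le18/B\le10^{-3},\qquad 2^{k_2}B^2\cdot3\rho_i\le24/B\le10^{-3}.$$
Apply Lemma 1(b) with $a=B^2$ and Lemma 2(d) inductively. The nodes of the waiting gates stay off up to step $k_2$, and at that step
$$|r_p-2^{k_2}\theta_p|\le0.003\cdot2^{k_2}\theta_p,\qquad r_p\le10^{-3}. \tag{13}$$
So the steps $0,\dots,k_2$ are calm. By Lemma 3, all $h_i$ with $i\notin J$ are on at the steps $k_1,\dots,k_2$. By R4 and Lemma 1(b), both $f$-nodes have $r_p\ge0.999\cdot2^{k_1}\rho_f$ at step $k_1$. Lemma 3 now shows that they are on at step $k_2$, which is therefore settled.

*Stage 2. Gate $j$ leaves the boundary.* Let $p$ belong to a waiting gate, and suppose that $\omega_p\approx-1$ at the steps $k_2,\dots,k-1$. By (13) and Lemma 1(a), with $a=0.999$ and $a=1.001$, we have at step $k$
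$$0.99\cdot2^k\theta_p\le\ln(1+r_p)\le1.01\cdot2^k\theta_p . \tag{14}$$
The lower bound needs only $\omega_p\le-0.999$. By (9), there are two possibilities: either $2^k\theta_p\le7L/8$ and $p$ is off, or $2^k\theta_p\ge9L/8$ and $p$ is on.

Let $\theta$ be the smaller of the two values $\theta_p$ in gate $j$. Let $\tau$ be the least integer with $2^\tau\theta\ge9L/8$. Then $\tau>k_2+1$, and $2^{\tau-1}\theta\le7L/8$ by (9). The nodes of the other waiting gates satisfy
$$16^{-m}\theta/2\le\theta_p\le\theta/8 .\tag{15}$$
By induction using (14), the steps $k_2,\dots,\tau-1$ are settled and all nodes of waiting gates are off at these steps, with one possible exception. A node of gate $j$ with $\theta_p=2\theta$ is already on at step $\tau-1$.

If there is no such node, (14) shows that both nodes of gate $j$ are on at step $\tau$. If there is one, Lemma 2(c) gives $y_p\ge1/(2N)$ at step $\tau-1$, so it stays on. The other node $q$ of the gate has $\omega_q\approx-2$ at that step. The lower bound in (14) therefore still applies, and $q$ is also on at step $\tau$.

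For the nodes of the other waiting gates, (14) and (15) give at step $\tau$
$$r_p\ge4/B,\qquad 1+r_p\le\mathrm e^{L/4}. \tag{16}$$

*Stage 3. The other gates are clipped.* At step $\tau$, the relations (12) still hold for $i>j$. Since gate $j$ and $h_j$ are on,
$$g_j^\pm\approx1,\qquad h_j\approx-1,\qquad\pi_j\approx1 .$$
For $i<j$, gate $i$ is on and $h_i$ is off, so $\pi_i\approx1-d_i$. Downward induction yields
$$g_i^\pm\approx1-2\cdot3^{\,j-1-i}\quad(i<j),\qquad\pi\approx3^{\,j-1}.$$
Since both $f$-nodes are on, it follows that
$$f_1\approx1-2\cdot3^{\,j-1},\qquad f_2\approx1-6\cdot3^{\,j-1},\qquad\sigma\approx-2\cdot3^{\,j-1}.$$
Thus $h_j$, $f_1$, $f_2$ and both nodes of every gate $i<j$ are clipped.

Consider a waiting gate $i>j$. Lemma 2(c) gives $\omega(g_i^-)\ge B/2$, so $g_i^-$ is clipped by (16). For $p=g_i^+$ we have $-B^2\le\omega_p<0$, and hence
$$4/B\le r_p^+\le B^2(1+r_p)^2\le B^2\mathrm e^{L/2}\le\mathrm e^{0.9L}.$$
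So this node stays off. The gates in $J'$ stay on, and (12) preserves the conditions on $h_i$ for $i>j$. As $\min J'=j$, step $\tau+1$ is calm with respect to $J'$, and all its waiting gates have both nodes off.

At step $\tau+1$ both $f$-nodes are off, so $B\sigma\approx B$. For each waiting gate $i>j$ we get $\omega(g_i^+)\approx B-1$. Thus $g_i^+$ is clipped and has $r_p=\rho_i$ at step $\tau+2$.

The remaining nodes of the gates outside $J'$, and the two $f$-nodes, have $r_p=\rho_p$ and $\rho_p|\omega_p|\le B^{-2}$ at step $\tau+1$. Their next value is $\rho_p(2-\rho_p\omega_p)$. Hence R3 and R4 hold for $J'$ at step $\tau+2$. So do R1 and R2, because step $\tau+1$ is calm.

Gate $m+1$ has been off throughout. Finally, $\theta\le B^{-8}\delta/\mu$ and $2^\tau\theta\ge1$ give $\tau\ge8\ell+\log_2(\mu/\delta)$. ∎

We can now prove the main result.

**Theorem 4** *Let $m\ge2$, $n=6m+9$ and $\ell\ge n$, and let $A$, $C$, $b$ be as in Theorem 3. Run Algorithm Newton in exact arithmetic from (3), with any $\mu\in[2^{-2^\ell},1]$.*

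1. *The iterates converge to $x_\mu$ if $0<\delta\le\mu/2$. They do not converge to $x_\mu$ if $\delta\ge\mu$.*
2. *If $0<\delta\le\mu$, then*
$$\|x^k-x_\mu\|_\infty\ge\tfrac12\|x_\mu\|_\infty\quad\text{and}\quad\|x^k-x^*\|_\infty\ge\tfrac12\|x^*\|_\infty$$
*for all $k\le(2^m-1)\big(8\ell+\log_2(\mu/\delta)\big)$.*

*Proof* Let $s^*=-Cx^*$, so that $s_p^*=\Sigma_p$ on the counters and $s_o^*=0$. As in [13, Theorem 3], complementarity gives $(s_\mu-s^*)^\top M(s_\mu-s^*)\le n\mu$. By (7),
$$\|s_\mu-s^*\|\le\sqrt{2nS}\le S/(100N)\le\Sigma_p/100\quad\text{for all }p. \tag{17}$$
In particular, $s_{\mu,p}\ge1$ on the counters. At the remaining node $s_{\mu,o}(1+s_{\mu,o}/S)=\mu$, so $\mu/2\le s_{\mu,o}<\mu$. Part 1 now follows from Theorem 1.

The passage from $J$ to $J'$ in Lemma 4 increases $\sum_{i\in J}2^{i-1}$ by one. Starting from the empty set, the lemma therefore applies $2^m-1$ times. Let $p$ be the node $g_{m+1}^+$ of the counter satisfying (9). It is off for all $k$ in the stated range, so
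$$s_p^k=\kappa_pr_p\Sigma_p\le N\mathrm e^{-1.1L}\Sigma_p\le\Sigma_p/100 .$$
The largest components of $s^*$ belong to gate $m+1$ of the counter with $\chi=1$, so $\Sigma_p\ge\frac34\|s^*\|_\infty$. Together with (17), this gives $\|s^k-s\|_\infty\ge0.7\|s\|_\infty$ for both $s=s_\mu$ and $s=s^*$. Part 2 follows because $\|C-I\|_\infty\le2^{-\ell}$. ∎

The small difference between $C$ and $I$ is essential. Keep the same $A$ and $b$, but replace $C$ by $I$. Since $A_{pp}\le1$ and $b_p\le1$, equation (1) gives $\mu/s_{\mu,p}\le s_{\mu,p}+1$, and hence $s_{\mu,p}\ge\mu/2$. Inequality (7) for $A$ gives $\|s_\mu\|\le4nS$. By Theorem 2, for every $\delta\le\mu/2$ the algorithm then reaches any fixed relative accuracy in $O\big(n(m\ell+\log(1/\delta))\big)$ iterations.

## 5 Conclusions

We have shown that the theory of Wang and Zhang cannot be completed by a polynomial iteration bound for their Newton algorithm under their assumptions. Such a bound holds for $C=I$ and every $\delta$ that permits convergence. It fails for matrices $C$ within $2^{-n}$ of the identity, even when $C^\top A$ is positive definite and policy iteration needs only two iterations. From the starting point (3), no choice of $\mu\in[2^{-2^n},1]$ and of a $\delta$ that permits convergence avoids the exponential cost.

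The examples are dense, $A$ is badly conditioned, and they are not discretizations of a differential LCP. They therefore do not contradict the experiments in [13], but they show that an explanation of those experiments for general $C$ must use more than A1–A4. We have not treated other starting points, damping by the '0.99' rule, or parameters that change during the iteration.
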